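# A Short Regret Proof for Semi-Parametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-parametric contextual bandit, an arm's expected reward is a linear function of changing features plus an unknown bias of that arm. Peng *et al.* [2019] stated a regret bound for this problem with Top-1 and Top-K cascading feedback. We give a short, self-contained proof of that bound for all $K$ at once, with no extra logarithm and no dependence on observation probabilities. The idea is to store observations in many small buckets and to order the recommended list by bucket. The bound is proved for a modified algorithm. Some modification is necessary, since we also show that the algorithm as originally printed can have linear regret.

## 1 Introduction

A bandit learner must collect rewards while finding out which arms are good. Classic algorithms learn one number per arm, and linear contextual algorithms learn one vector shared by all arms. The semi-parametric model of Peng *et al.* [2019] requires both. With $L$ arms, $d$ features, lists of length $K$ and horizon $T$, their main result (Theorems 5.1 and 5.2) is that, with probability at least $1-\delta$, the regret is

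$$\mathrm O\Big(\sqrt{dKT\ln^3(LT\ln(T)/\delta)}+\sqrt{KLT\ln(1/\delta)}\Big).\tag{1}$$

Their proof refers to the layered analysis of Auer [2002] and Chu *et al.* [2011], and it leaves three gaps. Firstly, the printed algorithm, SPUCB, has no layers, and (1) is in fact false for it (Section 6). Secondly, their confidence bound for the biases holds for one arm and one sample size, and a union bound would add a logarithm to the second term of (1). Thirdly, a click hides the rest of the list, so even within one layer the observed features depend on the noise.

In this paper we prove (1) for an explicit replacement of SPUCB. We keep a sequence of small data sets, called buckets. Each bucket requests at most one arm per round, and earlier buckets get earlier positions in the list. What a bucket observes is therefore decided by the noise in earlier buckets alone, even under cascading feedback.

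This removes most of the earlier machinery. We need no sum of elliptical confidence widths, no eigenvalue lemma, no geometric accuracy levels for the regression, and no separate Top-K analysis through Lipschitz continuity and observation probabilities. The tools that remain are a determinant count and the inequalities of Azuma and Markov.

## 2 Related Work

Three groups of results are relevant. Firstly, for linear bandits with finitely many changing arms, the standard route to $\sqrt{dT}$ regret is the layered construction [Auer, 2002; Chu *et al.*, 2011], sharpened by Li *et al.* [2019]. This is the closest earlier work, and the principle that earlier data sets should determine the design of later ones is Auer's. Applied in dimension $d+L$, it treats only $K=1$ and leaves logarithms of $L$ and $T$ in the second term of (1). Our buckets resemble the disjoint subsequences in the eluder dimension argument of Russo and Van Roy [2013]. Their sampling rule comes from selective sampling [Cesa-Bianchi *et al.*, 2009], and the determinant count is standard [Lattimore and Szepesvári, 2020; Takemura *et al.*, 2021].

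Secondly, from classic bandits we take successive elimination [Even-Dar *et al.*, 2006] and, up to small changes, the bonus and analysis of MOSS [Audibert and Bubeck, 2009]. Wang [2026] uses a related tuning of confidence levels to remove logarithms for linear bandits with a fixed action set. Regressing on differences within an arm, and correcting an empirical mean by the result, are ideas of Peng *et al.* [2019].

Thirdly, for cascading bandits we use the matching and telescoping argument of Kveton *et al.* [2015]. The analyses of Li *et al.* [2016] and Peng *et al.* [2019] pay a factor $1/p^*$, where $p^*$ is the least probability of observing a whole list. Vial *et al.* [2022] avoid this factor, with a bound linear in the dimension. We have not found the ordering of the list by buckets in earlier work, nor another complete proof of (1).

## 3 Semi-Parametric Contextual Bandit

At time $t\in[T]$ the learner sees a vector $x_{t,a}\in\mathbb R^d$ for each arm $a\in[L]$. The arm's reward is $y_{t,a}=w_{t,a}+\eta_{t,a}$, where

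$$w_{t,a}=\langle\theta^*,x_{t,a}\rangle+b_a^*\in[0,1],\qquad \|\theta^*\|_2\le1,\quad\|x_{t,a}\|_2\le1.$$

The noises are independent and $1$-sub-Gaussian. Here $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\mu\xi}\le e^{\mu^2\sigma^2/2}$ for all real $\mu$. A larger noise level is handled by rescaling.

The features are arbitrary, but fixed before play begins. This and the independence of the noises are the hypotheses of the lemmas of Chu *et al.* that Peng *et al.* invoke. The condition on the features cannot be dropped: if they may react to the history, then for $K=1$, $L=d$ and $T\ge d^2$ the minimax regret is $\Omega(d^{3/4}\sqrt T)$ [Jin, 2026, Theorem 1].

The learner lists $K\le L$ distinct arms $A_t=(a_1,\dots,a_K)$ and observes the rewards of the first $O_t$. For $K=1$ we have $O_t=1$. For $K\ge2$ the rewards lie in $\{0,1\}$, and $O_t$ is the position of the first $1$, or $K$ if there is none. Let $A_t^*$ be a fixed set of $K$ arms with the largest $w_{t,a}$. The regret is

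$$\mathrm R(T)=\sum_{t=1}^T\big(f_t(A_t^*)-f_t(A_t)\big),\qquad f_t(A)=1-\prod_{a\in A}(1-w_{t,a}).$$

It is at least the $\alpha$-regret of Peng *et al.* for every $\alpha\le1$.

We use Azuma's inequality in the following form. If each of $\xi_1,\dots,\xi_m$ is $\sigma$-sub-Gaussian given the past, then for $z>0$,

$$\mathbb P\Big(\Big|\sum_{j=1}^m\xi_j\Big|>\sigma\sqrt{2mz}\Big)\le2e^{-z},\tag{2}$$

and each one-sided tail is at most $e^{-z}$. A centered variable confined to an interval of length $1$ is $\frac12$-sub-Gaussian.

## 4 Two-Step Bucket Framework

For $\delta\in(0,1)$, set

$$\ell=\ln\frac3\delta,\quad \Lambda=\ln\frac{60LT^3}{\delta},\quad \gamma=\frac\ell\Lambda,\quad D=L+\frac{2d\Lambda}{\gamma^2},\quad N=\frac{KT}D,\quad n=8K+\lfloor\gamma N\rfloor.$$

Note that $\ell\ge1$, $\Lambda\ge4$ and $\gamma\le1$. Our target is regret $\mathrm O(M)$, where

$$M=\sqrt{KDT\ell}=D\sqrt{N\ell}=KT\sqrt{\ell/N}.$$

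If $T<KD$, then $\mathrm R(T)\le T\le M$. So we assume $T\ge KD$, which gives $KD\le M$ and $n\le9T$.

### 4.1 Buckets

There are $n$ buckets, initially empty, and each stores at most one sample per round. The *anchor* of arm $a$ in a bucket is the latest sample $(x^\circ,y^\circ)$ of $a$ stored there. When a new sample $(x,y)$ replaces an anchor, the bucket forms the difference $(u_j,v_j)=(x-x^\circ,y-y^\circ)$, in which $b_a^*$ cancels. From its own differences it computes

$$V=T^{-1}I+\sum_ju_ju_j^\top,\qquad\hat\theta=V^{-1}\sum_ju_jv_j.$$

Write $\|u\|_{V^{-1}}^2=u^\top V^{-1}u$. Bucket $i$ *covers* arm $a$ at time $t$ if it has an anchor for $a$ and $\|x_{t,a}-x^\circ\|_{V^{-1}}\le\gamma$. Its estimate of $w_{t,a}$ is then

$$Y_i(t,a)=y^\circ+\langle\hat\theta,x_{t,a}-x^\circ\rangle.$$

A bucket stores a sample only of an arm that it does not currently cover.

**Lemma 4.1.** *Each bucket stores at most $D$ samples.*

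*Proof.* At most $L$ samples are the first of their arm. Every other sample multiplies $\det V$ by $1+\|u_j\|^2_{V^{-1}}>1+\gamma^2\ge e^{\gamma^2/2}$. The matrix starts at $T^{-1}I$ and stays below $(T^{-1}+4T)I$. So the determinant grows in total by a factor of at most $(1+4T^2)^d\le e^{d\Lambda}$. □

**Lemma 4.2.** *Let $\eta$ be the vector of noises stored in bucket $i$. If the bucket covers $a$ at time $t$, with anchor noise $\eta^\circ$, then*

$$Y_i(t,a)-w_{t,a}=\eta^\circ+\langle q,\eta\rangle+\zeta,\qquad\|q\|_2\le2\gamma,\quad|\zeta|\le\gamma/\sqrt T.$$

*Here $q$ and $\zeta$ depend on which time–arm pairs are stored, but not on their rewards.*

*Proof.* Put $u=x_{t,a}-x^\circ$ and $p_j=u^\top V^{-1}u_j$. Write $v_j=\langle\theta^*,u_j\rangle+\eta_j^{\rm new}-\eta_j^{\rm old}$. Then

$$Y_i(t,a)-w_{t,a}=\eta^\circ+\sum_jp_j(\eta_j^{\rm new}-\eta_j^{\rm old})-T^{-1}u^\top V^{-1}\theta^*.$$

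We have $\sum_jp_j^2\le\|u\|_{V^{-1}}^2\le\gamma^2$. Each sample is new at most once and old at most once, so $\|q\|_2\le2\gamma$. The last term is bounded by Cauchy–Schwarz and $\|\theta^*\|_{V^{-1}}\le\sqrt T$. □

### 4.2 The Algorithm

Step 1 runs successive elimination within a single round, treating each bucket as one simulated pull of every surviving arm. A bucket that cannot supply its estimates takes the next position in the list instead. Step 2 fills any remaining positions by a UCB index. Let $\rho_i=6\sqrt{i\Lambda}$, and break all ties by arm number.

**Algorithm 1.** At each time $t$, start with $S=[L]$, an empty list $A$, and scores $G(a)=0$.

1. *Screen.* For $i=1,\dots,n$, as long as $|A|<K$:
   - Delete from $S$, simultaneously, every $a$ for which at least $K-|A|$ arms of $S$ have scores above $G(a)+2\rho_i$.
   - If bucket $i$ covers all of $S$, it *votes*: add $Y_i(t,a)$ to $G(a)$ for every $a\in S$.
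   - Otherwise, move the first uncovered arm from $S$ to the end of $A$, with tag $i$.
2. *Fill.* If $|A|<K$, compute the index $U_t(a)$ below for every $a\in S$. Move arms from $S$ to the end of $A$ in decreasing order of index, with tag $n+1$, until $|A|=K$.
3. *Play $A$ and update.* Store each observed sample with tag $i\le n$ in bucket $i$. For each observed arm $a$ with tag $n+1$, append the residual $y_{t,a}-c_{t,a}$ to its record, defined next.

The $K-|A|$ highest scores always survive deletion, so the list can be completed.

An arm's *record* consists of a reference time $r$ and a list of residuals. Let $J(r,t,a)$ be the set of buckets that voted on $a$ at both times $r$ and $t$ with the same anchor. When an index for $a$ is needed, first check whether $a$ has no record or $|J(r,t,a)|<n/2$. In either case, open a new empty record with $r=t$, for which $|J(t,t,a)|\ge n-K\ge n/2$. Then estimate the drift of $a$ since time $r$ by

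$$c_{t,a}=\frac1{|J(r,t,a)|}\sum_{i\in J(r,t,a)}\big(Y_i(t,a)-Y_i(r,a)\big).$$

If the record is empty, set $U_t(a)=+\infty$. Otherwise let $m\in\{1,2,4,\dots\}$ be the largest power of two not exceeding its length, and set

$$U_t(a)=c_{t,a}+(\text{mean of the first $m$ residuals})+\beta_m,\qquad\beta_m=\sqrt{\frac{2(\ell+|\ln(m/N)|)}m}.$$

## 5 Regret Analysis

### 5.1 Independence of the Buckets

Give each tag its own independent copy of the whole reward table $(y_{t,a})$, and let each listed arm draw its reward from the copy of its tag. Lists and tags are chosen before the current rewards are seen, so this does not change the law of the process. Let $\mathcal F_i$ be generated by copies $1,\dots,i$. The key observation is the following.

> **(★)** For all rounds at once, $\mathcal F_{i-1}$ determines which time–arm pairs bucket $i$ stores and on which it votes.

This follows by induction on $i$ and, for each $i$, on $t$. The state $(S,A,G)$ that reaches bucket $i$ is computed from earlier buckets. The covering test reads stored arms and features, but no rewards. Whether the requested arm is observed depends only on the arms ahead of it, and these have smaller tags.

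In particular, $\mathcal F_n$ determines all of Step 1, the opening times of all records, and all the drifts $c_{t,a}$.

**Lemma 5.1.** *There is an event $E$ of probability at least $1-\delta/(3T)$ on which the following hold.*

*(a) Whenever Step 1 reaches bucket $i$ with $k-1$ arms listed, $|G(a)-(i-k)w_{t,a}|\le\rho_i$ for all $a\in S$.*

*(b) Every drift satisfies $|c_{t,a}-(w_{t,a}-w_{r,a})|\le18\sqrt{\ell/N}$.*

*Proof.* Fix $(t,a)$. Consider the error of the vote of bucket $j$ on $a$, taken as zero if there is no such vote. By (★) and Lemma 4.2, given $\mathcal F_{j-1}$ it is a $3$-sub-Gaussian variable plus a constant of size at most $1/\sqrt T$.

Next fix $(r,t,a)$. Consider the error of $Y_j(t,a)-Y_j(r,a)$, taken as zero unless $j\in J(r,t,a)$. The anchor noise cancels. So, given $\mathcal F_{j-1}$, this is a $4\gamma$-sub-Gaussian variable plus a constant of size at most $2\gamma/\sqrt T$.

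Apply (2) with $z=\Lambda$ to all partial sums of the first kind and all full sums of the second kind. There are at most $LTn+LT^2\le10LT^2$ sums, so the failure probability is at most $20LT^2e^{-\Lambda}=\delta/(3T)$. Since $i\le n\le9T$ and $\Lambda\ge4$, the two kinds of sum are bounded in absolute value by

$$3\sqrt{2i\Lambda}+\frac i{\sqrt T}\le\rho_i\qquad\text{and}\qquad4\gamma\sqrt{2n\Lambda}+\frac{2\gamma n}{\sqrt T}\le9\gamma\sqrt{n\Lambda}.$$

For (a), exactly $i-k$ buckets have voted. For (b), divide by $|J(r,t,a)|\ge n/2$, and use $n\ge\gamma N$ and $\gamma\Lambda=\ell$. □

### 5.2 Regret of the Screening Step

We match the list at time $t$ with $A_t^*$. Start with $B_1=A_t^*$. Let $a_k^*=a_k$ if $a_k\in B_k$, and otherwise let $a_k^*$ be a worst arm of $B_k$. Put $B_{k+1}=B_k\setminus\{a_k^*\}$. By induction, $B_k$ consists of $K-k+1$ best arms outside $\{a_1,\dots,a_{k-1}\}$. The *gap* of position $k$ is

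$$g_{t,k}=w_{t,a_k^*}-w_{t,a_k}\in[0,1].$$

**Lemma 5.2.** *On $E$, we have $B_k\subseteq S$ while position $k$ is being filled. The gaps of all observed positions filled in Step 1 sum to $\mathrm O(M)$.*

*Proof.* By Lemma 5.1(a), a deleted arm is strictly worse than $K-k+1$ unlisted arms, so it is not in $B_k$. Listing $a_k$ also preserves the inclusion, because $B_{k+1}\subseteq B_k\setminus\{a_k\}$.

Suppose that $a_k\notin B_k$ has tag $i$ with $8K<i\le n$. It survived deletion, so some $a\in B_k$ has $G(a)\le G(a_k)+2\rho_i$. Hence

$$g_{t,k}\le w_{t,a}-w_{t,a_k}\le\frac{4\rho_i}{i-k}\le48\sqrt{\Lambda/i}.$$

If $a_k\in B_k$, the gap is zero. By Lemma 4.1, each tag $i\le n$ is observed at most $D$ times. So the total is at most

$$8KD+48D\sum_{1\le j\le\gamma N}\sqrt{\Lambda/j}\le8KD+96D\sqrt{N\ell}\le104M.\qquad\square$$

### 5.3 Regret of the UCB Step

**Lemma 5.3.** *There is a random variable $Z\ge0$ with $\mathbb EZ=\mathrm O(\delta M)$ such that, on $E$, the gaps of all observed positions filled in Step 2 sum to at most $\mathrm O(M)+Z$.*

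*Proof.* We first count records. Suppose a record of $a$ opened at time $r$ is replaced at time $t$. More than $n/2$ buckets lie outside $J(r,t,a)$. At most $2K\le n/4$ of them failed to vote at $r$ or $t$, and each of the others stored a sample of $a$ during $[r,t)$. At most $nD$ samples are ever stored. So there are at most $L+4D\le5D$ records.

For a record $e$ and a power of two $m$, let $\bar\eta_{e,m}$ be the mean of its first $m$ noises, with missing terms counted as zero. Put $Z_{e,m}=(|\bar\eta_{e,m}|-\beta_m)_+$ and

$$Z=\sum_e\sum_mmZ_{e,m}+\sum_{t}\sum_{a\in A_t^*}\sum_mZ_{e(t,a),m}.$$

Here $e(t,a)$ is the record used for $U_t(a)$, and pairs with no index are omitted.

Condition on $\mathcal F_n$, which fixes the set of records and the map $e(t,a)$. Reveal the remaining rewards in order of time and position. Whether a noise enters a record is decided before it is revealed, so (2) gives

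$$\mathbb E[Z_{e,m}\mid\mathcal F_n]\le\int_0^\infty2e^{-m(\beta_m+z)^2/2}\,dz\le\frac\delta3\sqrt{\frac{2\pi}m}\,\min\Big\{\frac mN,\frac Nm\Big\}.$$

The sums over $m$ are geometric on both sides of $N$. Therefore $\mathbb EZ=\mathrm O(\delta D\sqrt N+\delta KT/\sqrt N)=\mathrm O(\delta M)$.

Now work on $E$, and put $\varepsilon=36\sqrt{\ell/N}$. By Lemma 5.1(b), a finite index is within $\varepsilon$ of $w_{t,a}+\bar\eta_{e,m}+\beta_m$. Thus

$$-\varepsilon-Z_{e,m}\le U_t(a)-w_{t,a}\le\varepsilon+2\beta_m+Z_{e,m}.$$

Observed positions with an empty record occur at most once per record, and contribute at most $5D$. At any other observed position, $U_t(a_k^*)\le U_t(a_k)<\infty$, because $a_k^*\in S$ by Lemma 5.2. If $a_k$ uses $(e,m)$ and $a_k^*$ uses $(e^*,m^*)$, then

$$g_{t,k}\le2\varepsilon+2\beta_m+Z_{e,m}+Z_{e^*,m^*}.$$

Each observation lengthens its record, so a pair $(e,m)$ is used by the listed arm at no more than $m$ observed positions. The last two terms therefore sum to at most $Z$.

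The terms $2\varepsilon$ sum to $\mathrm O(M)$. So do the bonuses with $m\ge N$, since these satisfy $\beta_m\le\sqrt{2\ell/N}$. For $m<N$ we have $\ell+\ln(N/m)\le2\ell\sqrt{N/m}$, so the remaining bonuses sum to at most

$$5D\sum_{m<N}m\beta_m\le10D\sqrt\ell\sum_{m<N}(Nm)^{1/4}=\mathrm O(D\sqrt{N\ell})=\mathrm O(M),$$

where $m$ again runs over powers of two. □

### 5.4 Regret in the Top-1 and Top-K Scenarios

**Theorem 5.1.** *For all $1\le K\le L$ and $\delta\in(0,1)$, Algorithm 1 satisfies*

$$\mathrm R(T)=\mathrm O\left(\sqrt{\frac{dKT\ln^3(3LT/\delta)}{\ln(3/\delta)}}+\sqrt{KLT\ln(3/\delta)}\right)$$

*with probability at least $1-\delta$, and also in expectation. The implied constant is absolute.*

*Proof.* The right side has the order of $M$. Telescoping the two products gives

$$f_t(A_t^*)-f_t(A_t)=\sum_{k=1}^K\Big[\prod_{j<k}(1-w_{t,a_j})\Big]\,g_{t,k}\prod_{j>k}(1-w_{t,a_j^*}).$$

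The bracket is the probability that position $k$ is observed, given the history before time $t$. So the regret of round $t$ is the conditional mean of

$$X_t=\sum_{k\le O_t}g_{t,k}\prod_{j>k}(1-w_{t,a_j^*}).$$

Since $g_{t,k}\le w_{t,a_k^*}$, we have $0\le X_t\le f_t(A_t^*)\le1$. Also $X_t\le\sum_{k\le O_t}g_{t,k}$, so Lemmas 5.2 and 5.3 give $\sum_tX_t\le\mathrm O(M)+Z$ on $E$. Hence

$$\mathbb E\,\mathrm R(T)\le\mathrm O(M)+\mathbb EZ+T\,\mathbb P(E^c)=\mathrm O(M).$$

For the high-probability bound, each of the following fails with probability at most $\delta/3$: the event $E$; the bound $Z=\mathrm O(M)$, by Markov's inequality; and the bound $\mathrm R(T)\le\sum_tX_t+\sqrt{T\ell/2}$, by the one-sided form of (2). □

This proves (1), where, as in Peng *et al.*, constants inside logarithms are absorbed by the $\mathrm O$-notation. Their Top-1 regret subtracts realized rewards rather than means. By (2), this adds only $\mathrm O(\sqrt{T\ell})$, after halving $\delta$.

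**Remark.** The records and Lemma 5.3 serve only to keep $\ln(LT)$ out of the second term. Suppose we set $\ell=\Lambda$ and let Step 2 simply list the highest scores. The score bound in the proof of Lemma 5.1 shows that each such position has gap at most $2\rho_n/(n-K)=\mathrm O(\sqrt{\Lambda/N})$. Thus screening alone gives regret $\mathrm O(\sqrt{KT\Lambda(L+d\Lambda)})$.

## 6 A Counterexample for the Printed Algorithm

The following result is not used above. It shows why SPUCB had to be changed.

**Proposition 6.1.** *Fix $K\ge1$, $\delta\in(0,1)$ and the noise parameter $R_\alpha$ of SPUCB. Run Algorithm 1 of Peng et al. with the exact oracle that lists the $K$ largest indices. On some Bernoulli instance, for all large $T$, its regret is $\Omega(T)$ with probability greater than $\delta$.*

*Proof.* Let all features be zero. After the first round, an arm with $s$ samples and empirical mean $\bar y_s$ has index $\bar y_s+c/\sqrt s$, where $c=R_\alpha\sqrt{2\ln(2/\delta)}$. The run does not depend on $T$, and capping the index at $1$ does not affect what follows. Draw each arm's sequence of observations in advance.

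For an arm of mean $\frac12$, the law of the iterated logarithm shows that almost surely the index is below $\frac12$ for some $s\ge2$. So there are $\kappa>0$ and $s_0$ such that, with probability greater than $\delta$, it is below $\frac12-\kappa$ for some $2\le s\le s_0$. This probability is continuous in the mean, so the same holds for some mean $\frac12+\Delta$ with $\Delta>0$. Give arm 1 this mean, and give all other arms mean $\frac12$.

A random walk with positive drift stays nonnegative forever with positive probability. So each other arm independently has a fixed positive probability that $\bar y_s\ge\frac12-\kappa$ for all $s$. For large $L$, with probability greater than $\delta$, at least $K$ arms have this property while arm 1 has the low index above.

On that event, arm 1 is never listed again once it reaches its low index, so it is observed finitely often. Each listing is observed with conditional probability at least $2^{1-K}$, so almost surely it is also listed finitely often. Every later round has regret $2^{1-K}\Delta$. □

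## 7 Conclusions

We proved the regret bound of Peng *et al.* for Top-1 and Top-K feedback by one elementary argument. The bound fails for their printed algorithm, and it holds with an absolute constant for Algorithm 1. Ordering the list by buckets supplies the independence, a determinant count bounds the cost of screening, and a MOSS-type bonus gives the stated term for the biases.
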